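# How Much Can Factoring Gain? Sharp Limits of Factored DRO under Unrecorded Context Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored DRO (Mu et al., 2022) gives context shift and reward shift separate KL radii $\delta_x$ and $\delta_c$, which makes it less conservative than one joint ball. We determine how large this gain can be, and how much of it survives when the context shift also acts on an unrecorded feature. Throughout, contexts and actions are finite, rewards lie in $[0,1]$, and radii are positive.

For a deterministic policy, the lowest factored value over all unrecorded features equals the original dual with one added constraint, $\alpha_c\le\alpha_x$. An explicit feature attains it. With binary rewards whose odds vary across contexts by at most a factor $\Gamma$, one hidden bit removes the entire gain when $\delta_x\ge(\Gamma-1)\delta_c$. This threshold is sharp.

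For any policy and fixed radii, a certified cost $\varepsilon\to0$ can conceal a worst-case cost of at most $(\frac12+o(1))\sqrt{\varepsilon\delta_x/\delta_c}$, and examples match this constant. For deterministic policies, the exact formula and this bound extend to any fixed number $d$ of factors, where the square root becomes a $d$-th root. For stochastic policies with two factors we give two-sided dual bounds and, for finite reward supports, a convex approximation scheme.

## 1 Introduction

A policy learned from logged bandit data is often deployed on a different population. Mu et al. (2022) guard against this by bounding the shift in contexts and the shift in conditional rewards separately. They identify two benefits over a joint KL ball. The guarantee is less conservative, and with binary rewards it need not rank policies by their training means.

Both benefits depend on what counts as the context. In the voting and scene experiments of that paper, the shift acts on a group label that the deployed policy cannot see, and its Appendix A.4.2 uses this label during training. If the label is absent from the logs too, a context shift appears in the recorded data as a reward shift.

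This raises two questions. How far can a good choice of features improve the factored guarantee? What guarantee holds regardless of which features were left out?

The KL chain rule, discussed in Appendix A.4.3 of Mu et al., gives a safe answer to the second question: use a joint ball of radius $\delta_x+\delta_c$. This abandons factoring. We replace it with the optimal answer. For deterministic policies we prove:

- **An exact lower bound with a matching construction** (Theorems 1 and 2). We characterize all shifts that unrecorded features can produce, and solve the resulting problem.
- **A sharp threshold for binary rewards** (Theorem 3). Beyond it, the worst case over features again ranks policies by their training means.
- **The largest possible gain** (Theorem 4). For small costs, two factors can reduce the joint robust cost to the order of its square, and no further. The part that survives every unrecorded feature is at most a factor $1+\delta_c/\delta_x$.

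Theorem 5 treats stochastic policies.

## 2 Related Work

**Robust contextual bandits.** Si et al. (2020) and Kallus et al. (2022) study joint KL balls. Hu et al. (2018) established the degeneracy of joint DRO for binary losses. Following Mu et al. (2022), Wang et al. (2025) obtained optimal learning rates under conditional KL shift, and Luong et al. (2026) did so for factored transport balls. These works estimate or optimize the robust value for a given context variable. We study how that value depends on the variable.

**Unrecorded features.** Duchi et al. (2020, Section 5) derive conservative bounds for covariate mixture shifts with a confounder of bounded effect. Jin et al. (2022) use data processing to convert a divergence bound on a hidden variable into one on the outcome. In both, the outcome law given all features stays fixed. That corresponds to $\delta_c=0$, where the familiar extremal feature is the outcome itself. When $\delta_c>0$, revealing the outcome wastes the reward budget, so another construction is needed.

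**Nested and static risk.** A KL-robust cost is an entropic value-at-risk (Ahmadi-Javid, 2012). Hau et al. (2023) decompose its static form by the chain rule. Iancu et al. (2015) compare nested and static risk measures by multiplicative factors on a given scenario tree. Theorem 4 gives a sharp power law that is uniform over all trees of a given depth.

**Borrowed ideas.** The necessity half of Theorem 1 is the Wald-type argument used in bandit lower bounds (Kaufmann et al., 2016). Our contribution is the converse. Viewing a feature as a splitting of a prior is standard in information design (Kamenica and Gentzkow, 2011). Monotone multipliers also arise from one-sided constraints in contract theory (Harris and Holmström, 1982). Theorem 3 uses the entropy comparison of Holley and Stroock (1987).

## 3 Setting

Contexts $x\in\mathcal X$ and actions $a\in\mathcal A$ range over finite sets. The context probabilities are $p(x)>0$, and the reward laws $P_{x,a}$ are supported in $[0,1]$. Write $D$ for KL divergence. For $\delta_x,\delta_c>0$, the factored value is

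$$V(\pi)=\inf\Big\{\sum_{x,a}q(x)\pi(a|x)\,\mathbb E_{Q_{x,a}}R:\ D(q\|p)\le\delta_x,\ D(Q_{x,a}\|P_{x,a})\le\delta_c\ \ \forall x,a\Big\}.$$

We call the shifts in this infimum *admissible*, and call $1-V$ the *certified cost*.

For bounded $Y$, define

$$T^\rho_\alpha[Y]=-\alpha\log\mathbb E\,e^{-Y/\alpha}-\alpha\rho\quad(\alpha>0),\qquad T_0^\rho[Y]=\operatorname{ess\,inf}Y.$$

Expectations without a subscript use the training law, and conditional versions of $T$ are defined in the same way. Theorem 1 of Mu et al. says that $V(\pi)$ is the maximum, over nonnegative $\alpha_x$ and $\alpha_c(x,a)$, of

$$G_\pi(\alpha_x,\alpha_c)=T^{\delta_x}_{\alpha_x}\Big[\sum_a\pi(a|X)\,T^{\delta_c}_{\alpha_c(X,a)}[R\mid X,a]\Big].\tag{1}$$

Let $\alpha_c^*(x,a)$ and $\alpha_x^*$ be the maximizers of the inner and outer problems. They are unique (Appendix B.1).

**Refinements.** A *refinement* adds a countably valued feature $U$. It consists of probabilities $p(u|x)$ and reward laws $P_{x,u,a}$ such that

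$$\sum_up(u|x)P_{x,u,a}=P_{x,a}.$$

The logging and target policies ignore $U$. Thus the logs have the same law under every refinement, and actions are not confounded. Let $V^U(\pi)$ be the factored value with context $(X,U)$ and the same radii. Our main object is

$$W(\pi)=\inf_U V^U(\pi).$$

For deterministic $\pi$, let $P$ be the law of $(X,R)$ under $\pi$, and write $P_x=P_{x,\pi(x)}$. The joint robust value is

$$J_r(\pi)=\inf\{\mathbb E_QR:D(Q\|P)\le r\}.$$

It depends only on the law of $R$. With $\delta=\delta_x+\delta_c$, the chain rule gives $J_\delta\le W\le V$.

**More factors.** For deterministic policies we also allow the context to be split into finite blocks $Z_1,\dots,Z_{d-1}$, with $Z_d=R$ and $d\ge2$. Fix positive radii $\delta_1,\dots,\delta_d$ with sum $\delta$. A law $Q\ll P$ is admissible if, $Q$-almost surely,

$$k_t:=D\big(Q(Z_t\mid Z_{<t})\,\|\,P(Z_t\mid Z_{<t})\big)\le\delta_t\quad\text{for all }t.$$

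A refinement replaces each block $Z_t$, $t<d$, by $(Z_t,U_t)$ with $U_t$ countable, preserving the law of $Z$. The values $V$, $W$ and $J_r$ are defined as before. The original model has $d=2$ and $(\delta_1,\delta_2)=(\delta_x,\delta_c)$.

## 4 The Exact Worst Case over Features

For a stopping time $\tau\in\{1,\dots,d\}$ of the recorded sequence $Z$, let $P_\tau$ and $Q_\tau$ be the laws of $(Z_1,\dots,Z_\tau)$.

**Theorem 1 (Reachable shifts).** *Let $\pi$ be deterministic. A law $Q$ is the $Z$-marginal of an admissible shift of some refinement if and only if*

$$D(Q_\tau\|P_\tau)\le\mathbb E_Q[\delta_1+\dots+\delta_\tau]\quad\text{for every stopping time }\tau.\tag{2}$$

*Some refinement attains $W(\pi)$. For $d=2$, condition (2) is equivalent to*

$$D(q\|p)+\sum_xq(x)\big(D(Q_x\|P_x)-\delta_c\big)_+\le\delta_x.\tag{3}$$

*In that case, if each $P_x$ has at most $m$ support points, a feature with $m$ values suffices.*

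By (3), an unrecorded feature converts context budget into reward budget without loss. Unused reward budget cannot be converted back or moved to another context. In the dual, this asymmetry orders the variables.

**Theorem 2 (Ordered dual).** *Let $\pi$ be deterministic. For $d=2$,*

$$W(\pi)=\max\{G_\pi(\alpha_x,\alpha_c):\ 0\le\alpha_c(x,\pi(x))\le\alpha_x\ \ \forall x\}.\tag{4}$$

*If $\alpha_x^*>0$, then $W(\pi)=V(\pi)$ if and only if $\alpha_c^*(x,\pi(x))\le\alpha_x^*$ for every $x$.*

*For general $d$, set $v_d=R$ and $v_{t-1}=T^{\delta_t}_{\alpha_t}[v_t\mid Z_{<t}]$. Then $W(\pi)$ is the maximum of $v_0$ over functions $\alpha_t=\alpha_t(Z_{<t})$ with $\alpha_1\ge\dots\ge\alpha_d\ge0$.*

The algorithm of Mu et al. already estimates $\alpha_x^*$ and $\alpha_c^*$. Their order indicates whether an omitted feature could invalidate the certificate. Collecting more data cannot raise the bound (4).

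**Corollary 1 (Optimal certification).** *Let $d=2$ and consider $n$ i.i.d. logged triples $(X,A,R)$.*

1. *Fix any policy $\pi$. If a statistic $\hat L$ satisfies $\Pr(\hat L\le V^U(\pi))\ge1-\gamma$ for every refinement, then $\Pr(\hat L\le W(\pi))\ge1-\gamma$.*
2. *Suppose the reward supports are finite, and every triple $(x,a,r)$ with $P_{x,a}(r)>0$ is logged with probability at least $\underline p>0$. Let $s=\sqrt{3\log(2/(\underline p\gamma))/(n\underline p)}\le1/2$. With probability at least $1-\gamma$, the plug-in version of (4) is within $6s/\delta_x$ of $W(\pi)$ for all deterministic $\pi$.*

## 5 The Size of the Gain

### 5.1 Binary Rewards

**Theorem 3 (One hidden bit).** *Let $d=2$ and let $\pi$ be deterministic. Suppose that $P_x=\mathrm{Bernoulli}(m_x)$ with $0<m_x<1$, and that the odds $m_x/(1-m_x)$ differ across contexts by a factor of at most $\Gamma$. If*

$$\delta_x\ge(\Gamma-1)\delta_c,$$

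*then a binary feature $U$ gives $V^U(\pi)=W(\pi)=J_\delta(\pi)$. If $\delta_x<(\Gamma-1)\delta_c$, some two-context instance satisfying the same assumptions has $W(\pi)>J_\delta(\pi)$.*

For binary rewards, $J_\delta$ is a nondecreasing function of the training mean. If the first condition holds throughout a class of deterministic policies, a policy with the best training mean therefore maximizes $W$. In this regime the best certificate valid for all features has the degeneracy that factoring was designed to remove.

### 5.2 General Rewards

**Theorem 4 (Root law).** *Fix $d\ge2$, the radii, and $r>0$. Put*

$$\Lambda=d\,(\delta_1\cdots\delta_d/\varepsilon)^{1/d}.$$

*Take suprema over all instances and deterministic policies with $1-V\le\varepsilon$. As $\varepsilon\to0$,*

$$\sup\,(1-J_r)=(1+o(1))\frac r\Lambda,\qquad\sup\,(1-W)=(1+o(1))\frac{\delta_1}\Lambda.\tag{5}$$

*Binary blocks and binary rewards suffice for both lower bounds. Moreover, every deterministic policy on every instance satisfies*

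$$1-W\ge\frac{\delta_1}{\delta}(1-J_\delta),\tag{6}$$

*and the constant $\delta_1/\delta$ cannot be increased.*

Adding a feature leaves $J_\delta$ unchanged. For $d=2$, every finitely valued training feature thus obeys

$$1-V^U\ge\Big(\frac{4\delta_x\delta_c}{\delta^2}-o(1)\Big)(1-J_\delta)^2\qquad\text{as }1-J_\delta\to0,$$

with the best possible constant. This is the limit on what better features can achieve. Inequality (6) is the limit on what can be promised without knowing that the recorded features are complete.

Enlarging the radii cannot replace the constraint in (4). Appendix B.6 gives two-context instances, indexed by $b\to\infty$, with $1-W\ge\delta_x/(2b)$. Their certified cost is $O(b^{-2})$ for every fixed pair of enlarged radii.

## 6 Stochastic Policies

Let $d=2$. For a stochastic policy, one feature must serve several actions at once. Define

$$W_{\rm sum}(\pi)=\max\Big\{G_\pi:\ \sum_a\pi(a|x)\alpha_c(x,a)\le\alpha_x\ \ \forall x\Big\},$$

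$$W_{\max}(\pi)=\max\{G_\pi:\ \pi(a|x)\alpha_c(x,a)\le\alpha_x\ \ \forall x,a\},$$

with all dual variables nonnegative. Both equal (4) for deterministic policies.

**Theorem 5 (Stochastic policies).** *Let $d=2$.*

1. *Every policy satisfies $W_{\rm sum}\le W\le W_{\max}$.*
2. *If, for each $x$, the $P_{x,a}$ are the laws of $m_{x,a}+s_{x,a}\xi_x$ for one bounded variable $\xi_x$ and scales $s_{x,a}\ge0$, then $W=W_{\rm sum}$.*
3. *For fixed radii, the supremum of $1-W$ over all instances and all policies with $1-V\le\varepsilon$ is $(\frac12+o(1))\sqrt{\varepsilon\delta_x/\delta_c}$ as $\varepsilon\to0$.*
4. *Suppose each reward law has at most $m$ support points. For $0<\eta<1$, let $\zeta=\eta\min(1,\delta_x)/8$. The convex program (13) has $O(|\mathcal X||\mathcal A|m(1+\delta_x)/\zeta^2)$ variables, and its value lies in $[W,W+2\eta]$.*

Part 2 covers the reward-shift experiment in Appendix A.2.4 of Mu et al.

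## 7 Discussion

The guarantees of Mu et al. concern shifts of the recorded context, and our results do not contradict them. They measure how much of the advantage over joint DRO depends on that context being complete.

The extremal feature may depend on the policy, and we place no limit on how well it predicts the reward. Domain knowledge that imposes such a limit could justify a higher certificate. For general stochastic policies we have bounds and an approximation scheme, but no closed form.

## A Algorithm and Worked Example

### A.1 Evaluating the Bound

**Algorithm 1: Factored evaluation under unrecorded features**

**Data:** estimates of $p$ and $P_{x,a}$, a deterministic policy $\pi$, radii $\delta_x,\delta_c$.

**Result:** the plug-in value $\hat W(\pi)$.

1. Compute $\alpha_c^*(x,a)$ for every pair. These values can be reused across policies.
2. For $\alpha\in[0,1/\delta_x]$, let $g(\alpha)=G_\pi(\alpha,\min(\alpha_c^*,\alpha))$.
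3. Return $\max_\alpha g(\alpha)$.

Clipping in step 2 is optimal because each inner objective is concave. The function $g$ is a Lagrangian dual function (Appendix B.3), so step 3 is a concave scalar maximization.

### A.2 An Example with Binary Rewards

Appendix A.4.4 of Mu et al. compares an action with success probability $0.4$ everywhere to one with success probabilities $0.5$ and $0.3$ on groups of mass $0.8$ and $0.2$. Here $\Gamma=7/3$, so Theorem 3 applies when $\delta_x\ge\frac43\delta_c$. For $\delta_x=0.3$ and $\delta_c=0.01$, the rounded values are:

| Action | Training mean | $V$ | $W=J_\delta$ |
|---|---|---|---|
| Same in both groups | 0.40 | 0.33 | 0.06 |
| Depends on the group | 0.46 | 0.32 | 0.10 |

Factored DRO prefers the first action. One hidden bit lowers that action's factored value to about $0.06$. No feature lowers the second below about $0.10$. The bit therefore reverses the preference under the factored criterion itself.

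## B Proofs

Throughout, $C=1-R$ denotes the cost.

### B.1 Tools from Earlier Work

We use the chain rule, data processing, joint convexity and weak lower semicontinuity of KL divergence, together with the following results.

**Lemma 1 (Gibbs variational formula; see Hu and Hong, 2013).** *For bounded $Y$ and $\alpha\ge0$,*

$$\inf_{Q:\,D(Q\|P)<\infty}\{\mathbb E_QY+\alpha(D(Q\|P)-\rho)\}=T_\alpha^\rho[Y].$$

*In particular, $\mathbb E_QY\le D(Q\|P)+\log\mathbb E_Pe^Y$.*

**Lemma 2 (Minimax; Fan, 1953).** *Let $\mathcal Q$ be convex and $B\subset\mathbb R^k$ be compact and convex. If a real function $L(Q,\beta)$ is convex in $Q$ and affine in $\beta$, then $\inf_Q\max_\beta L=\max_\beta\inf_QL$.*

**Lemma 3 (Lagrange duality; Luenberger, 1969).** *Let $f,h$ be real convex functions on a convex set, with $f$ bounded below and $h<0$ somewhere. Then $\inf\{f:h\le0\}=\max_{\alpha\ge0}\inf(f+\alpha h)$.*

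We also need two elementary facts.

First, let $Y\in[0,1]$ and $\rho>0$. The map $\alpha\mapsto T_\alpha^\rho[Y]$ is continuous on $[0,\infty)$, nonnegative at zero, and at most $1-\alpha\rho$. Its second derivative is $-\alpha^{-3}$ times the variance of $Y$ under the tilted law. It is therefore strictly concave unless $Y$ is constant, in which case it is strictly decreasing. Either way it has a unique maximizer, which lies in $[0,1/\rho]$.

Second, let an event $E$ have probability $s\in(0,1)$. By convexity, $(1-w)P+wP(\cdot\mid E)$ has divergence at most $w\log(1/s)$ from $P$. Hence

$$\sup_{D(Q\|P)\le\rho}Q(E)\ge\min\{1,\rho/\log(1/s)\}.\tag{7}$$

### B.2 Proof of Theorem 1

The key step constructs a signal that leaves the same conditional divergence after every outcome the shifted law can produce.

**Lemma 4 (Equalizing signal).** *Let $P,Q$ be laws of a variable $S$, with $\kappa=D(Q\|P)<\infty$, and let $\rho>0$. There is a channel from $S$ to a countable variable $U$ which, applied under both laws, gives*

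$$D(Q_{S|u}\|P_{S|u})=\min(\kappa,\rho)\ \text{ whenever }Q_U(u)>0,\qquad D(Q_U\|P_U)=(\kappa-\rho)_+.$$

*If $P$ has at most $m$ support points, $m$ outputs suffice.*

*Proof.* If $\kappa\le\rho$, take $U$ constant. Otherwise let $f=dQ/dP$. For a bounded weight $w\ge0$ with $\mathbb E_Pw>0$, define

$$F(w)=\mathbb E_P[wf\log f]-\mathbb E_P[wf]\log\frac{\mathbb E_P[wf]}{\mathbb E_Pw}-\rho\,\mathbb E_P[wf],$$

with $0\log0=0$. Let $P_w\propto wP$ and $Q_w\propto wQ$. When $\mathbb E_Qw>0$,

$$F(w)=\mathbb E_Q[w]\,\big(D(Q_w\|P_w)-\rho\big).\tag{8}$$

The functional $F$ is positively homogeneous. It is superadditive by the log-sum inequality, and $F(1)=\kappa-\rho>0$.

Partition the space into $\{f=0\}$ and the sets $\{j\rho\le\log f<(j+1)\rho\}$, $j\in\mathbb Z$. Call the cells of positive $P$-probability $E_u$. For the cell $\{f=0\}$, put $t_u=0$.

On any other cell, the conditional likelihood ratio is at most $e^\rho$. So (8) gives

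$$-\rho Q(E_u)\le F(\mathbf 1_{E_u})\le0.$$

Superadditivity gives $F(\mathbf 1_{E_u}+t)\ge-\rho Q(E_u)+t(\kappa-\rho)$. By continuity, there is

$$t_u\in\Big[0,\frac{\rho Q(E_u)}{\kappa-\rho}\Big]\quad\text{with}\quad F(\mathbf 1_{E_u}+t_u)=0.$$

The $t_u$ are summable, so we may define the channel

$$\Pr(U=u\mid S=s)=\frac{\mathbf 1_{E_u}(s)+t_u}{1+\sum_vt_v}.$$

By (8), each conditional divergence with $Q_U(u)>0$ equals $\rho$. The channel is the same under both laws, so the joint divergence of $(S,U)$ is $\kappa$. The chain rule gives $D(Q_U\|P_U)=\kappa-\rho$. There is one output per cell, which proves the last claim. ∎

**Necessity.** Let $\tilde Q$ be an admissible shift of a refinement $\tilde P$. A stopping time of $Z$ is also a stopping time of the refined sequence. The chain rule gives

$$D(\tilde Q_\tau\|\tilde P_\tau)=\mathbb E_{\tilde Q}\sum_{t\le\tau}\tilde k_t\le\mathbb E_Q\sum_{t\le\tau}\delta_t.$$

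Discarding the added features and applying data processing gives (2).

**A recursion for (2).** Let $D(Q\|P)<\infty$, which (2) implies by taking $\tau=d$. At $Q$-null histories, set the conditional laws of $Q$ equal to those of $P$. All $k_t$ are then finite. Define

$$N_d=0,\qquad M_t=k_t-\delta_t+\mathbb E_Q[N_t\mid Z_{<t}],\qquad N_{t-1}=(M_t)_+.$$

The positive part chooses between stopping and continuing. Backward induction therefore gives

$$M_t=\max_{\tau\ge t}\mathbb E_Q\Big[\sum_{s=t}^\tau(k_s-\delta_s)\,\Big|\,Z_{<t}\Big].\tag{9}$$

By the chain rule, (2) is equivalent to $M_1\le0$. For $d=2$ this is (3).

**Sufficiency.** Suppose $M_1\le0$. We construct $S_t=(Z_t,U_t)$ backward from $S_d=R$. We maintain the invariant that the divergence between the two laws of $S_t$ given $Z_{<t}$ is $M_t+\delta_t$. It holds at $t=d$.

Suppose $S_{t+1}$ has been constructed. For each history $z_{\le t}$, apply Lemma 4 with $\rho=\delta_{t+1}$ to the two conditional laws of $S_{t+1}$. Draw $U_t$ from $S_{t+1}$ through that channel, using fresh randomness. This leaves the laws of all existing variables unchanged, and has two consequences:

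- Given $(Z_{\le t},U_t)$, the divergence of $S_{t+1}$ is at most $\delta_{t+1}$.
- Given $Z_{\le t}$, the divergence of $U_t$ is $(M_{t+1})_+=N_t$.

By the chain rule, the divergence of $S_t$ given $Z_{<t}$ is $k_t+\mathbb E_Q[N_t\mid Z_{<t}]=M_t+\delta_t$. The invariant is preserved.

The variables $U_1,\dots,U_{t-1}$ are later generated from $(Z_{\le t},U_t)$ and fresh randomness alone. Conditioning on them as well does not change either conditional law of $S_{t+1}$. Thus factors $2,\dots,d$ meet their constraints. The first factor has divergence $M_1+\delta_1\le\delta_1$, so the shift is admissible.

For $d=2$, Lemma 4 also gives the bound on the number of values of $U$. Rewards of unplayed actions can be taken independent of the added features given the context.

**Attainment.** The sequence $Z$ lives in a compact space. Every stopping time is determined by its discrete coordinates, so $Q\mapsto Q_\tau$ and the right side of (2) are weakly continuous. By lower semicontinuity, the laws satisfying (2) form a compact set. A minimizer of $\mathbb E_QR$ exists in this set, and the refinement constructed for it attains $W$. ∎

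### B.3 Proof of Theorem 2

At a history $z_{\le t}$, define

$$\Phi_t(\alpha)=\inf_Q\{\mathbb E_Q[R\mid z_{\le t}]+\alpha N_t\},\qquad\Phi_d(\alpha)=R.$$

The infimum is over laws of the remaining sequence that have finite divergence from the training law.

By (9) and the chain rule, $M_t$ is a maximum of finitely many terms, each a KL divergence minus a linear functional. It is therefore convex in the law of $Z_{\ge t}$ given $z_{<t}$.

Fix $\beta\ge0$. Minimize first over the laws following $Z_t$, and then over the law of $Z_t$. Lemma 1 gives

$$\inf_Q\{\mathbb E_Q[R\mid z_{<t}]+\beta M_t\}=T^{\delta_t}_\beta[\Phi_t(\beta)\mid z_{<t}].\tag{10}$$

Since $\alpha N_{t-1}=\max_{0\le\beta\le\alpha}\beta M_t$, Lemma 2 yields

$$\Phi_{t-1}(\alpha)=\max_{0\le\beta\le\alpha}T^{\delta_t}_\beta[\Phi_t(\beta)\mid z_{<t}].$$

By Theorem 1, $W=\inf\{\mathbb E_QR:M_1\le0\}$. At $Q=P$ we have $M_1=-\delta_1<0$. Lemma 3 and (10) give

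$$W=\max_{\alpha\ge0}T^{\delta_1}_\alpha[\Phi_1(\alpha)].$$

Each $T$ is monotone in its argument, so the inner maxima can be moved outside. This proves the ordered formula, including (4).

Now let $d=2$. If the unconstrained maximizers are ordered, they are feasible in (4), so $W=V$.

Conversely, suppose $W=V$ and $\alpha_x^*>0$, and let $(\alpha,\beta)$ maximize (4). Then

$$V=G_\pi(\alpha,\beta)\le G_\pi(\alpha,\alpha_c^*)\le V.$$

Uniqueness forces $\alpha=\alpha_x^*>0$. For positive $\alpha$, the outer operator is strictly increasing in each coordinate. So $\beta$ maximizes the inner objective of each played action, and $\alpha_c^*(x,\pi(x))=\beta(x,\pi(x))\le\alpha_x^*$. ∎

### B.4 Proof of Corollary 1

For part 1, choose refinements whose values decrease to $W$. The law of $\hat L$ is the same under all of them. The events $\{\hat L\le V^U\}$ decrease to $\{\hat L\le W\}$, which proves the claim.

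For part 2, there are at most $1/\underline p$ possible triples. Apply the multiplicative Chernoff bound and a union bound. With probability at least $1-\gamma$, every empirical triple probability is within a factor $1\pm s$ of its true value. The logarithms of the context probabilities then have error at most $2s$, and those of the conditional reward probabilities at most $4s$.

The operator $T_\alpha$ is 1-Lipschitz in the supremum norm. It changes by at most $\alpha h$ when log probabilities change by at most $h$. In both the true and empirical versions of (4), we may restrict to $\alpha_c\le\alpha_x\le1/\delta_x$, because $G_\pi\le1-\alpha_x\delta_x$ and $G_\pi(0,0)\ge0$. On that set the two objectives differ by at most $6s/\delta_x$. ∎

### B.5 Proof of Theorem 3

Let $Q$ attain $J_\delta$. Replacing $dQ/dP$ by its conditional expectation given $R$ preserves the mean reward and does not increase divergence. So assume $dQ/dP=f(R)$. Write $\kappa=D(Q\|P)\le\delta$ and $k(x)=D(Q_x\|P_x)$.

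For a reward law $\nu$, define

$$\operatorname{Ent}_\nu f=\inf_{c>0}\mathbb E_\nu[f\log(f/c)-f+c].$$

The integrand is nonnegative, and the minimizer is $c=\mathbb E_\nu f$. Hence $\operatorname{Ent}_{P_R}f=\kappa$ and $k(x)=\operatorname{Ent}_{P_x}f/\mathbb E_{P_x}f$.

Let $h_x=dP_x/dP_R$. The overall mean lies between the smallest and largest $m_x$, so $\max h_x/\min h_x\le\Gamma$. Since $\mathbb E_{P_R}f=1$,

$$k(x)\ge\frac{\min h_x}{\max h_x}\,\kappa\ge\frac\kappa\Gamma.$$

By the chain rule, the left side of (3) equals

$$\kappa-\sum_xq(x)\min\{k(x),\delta_c\}.\tag{11}$$

This is at most $\max\{\kappa(1-1/\Gamma),\,\kappa-\delta_c\}$. The hypothesis is equivalent to $\delta(1-1/\Gamma)\le\delta_x$, so (3) holds. Theorem 1 realizes $Q$ with a binary feature. Together with $J_\delta\le W$, this proves the first claim.

For sharpness, suppose $\delta_x<(\Gamma-1)\delta_c$, that is, $\delta/\Gamma<\delta_c$. Take two contexts with probabilities $1-\eta$ and $\eta$, and with failure odds $\eta$ and $\eta/\Gamma$. Let $\eta\to0$. The overall failure probability is $s_0\sim\eta$.

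For small $\eta$, the worst joint shift has failure probability $s\in(s_0,1)$, determined by

$$D(\mathrm{Bernoulli}(s)\,\|\,\mathrm{Bernoulli}(s_0))=\delta.$$

This uses the whole budget. The chain rule then forces $Q(X\mid R)=P(X\mid R)$, so the minimizer is unique. The displayed equation also gives $s\to0$ and $s\log(s/s_0)\to\delta$.

The shift multiplies the failure odds in both contexts by a common factor asymptotic to $s/\eta$. The shifted failure probability in the second context is thus asymptotic to $s/\Gamma$, and

$$k(2)\to\delta/\Gamma<\delta_c.$$

Since $q(2)>0$, expression (11) exceeds $\delta-\delta_c=\delta_x$ for small $\eta$. The unique joint minimizer is unreachable. Because $W$ is attained, $W>J_\delta$. ∎

### B.6 Proof of Theorem 4

**Step 1: factor the cost.** Set $c_d=C$. Let $c_{t-1}$ be the largest conditional mean of $c_t$ over the KL ball of radius $\delta_t$ at $Z_{<t}$. The constraints at different histories are separate, so $c_0=1-V\le\varepsilon$.

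Put $Y_t=c_t/c_{t-1}$, with $Y_t=0$ when $c_{t-1}=0$. In that case $c_t=0$ almost surely. Thus $C=c_0\prod_tY_t$ almost surely. Every conditional law in the $t$-th ball gives $Y_t$ mean at most 1.

Fix $y>1$ and let $s=P(Y_t\ge y\mid Z_{<t})$, so $s<1$. If $s>0$, then (7) implies $y\min\{1,\delta_t/\log(1/s)\}\le1$. Hence $s\le e^{-\delta_ty}$. So $\delta_tY_t$ is conditionally dominated in law by $\delta_t$ plus a standard exponential variable, and

$$\mathbb E[e^{\theta\delta_tY_t}\mid Z_{<t}]\le\frac{e^{\theta\delta_t}}{1-\theta}\qquad(0<\theta<1).\tag{12}$$

Let $H=\sum_t\delta_tY_t$. Iterating (12) gives $\mathbb Ee^{\theta H}\le e^{\theta\delta}(1-\theta)^{-d}$. Applying this with $(1+\theta)/2$ in place of $\theta$ shows that $\mathbb E[H^2e^{\theta H}]\le K_\theta$, where $K_\theta$ depends only on $\theta$, $d$ and the radii.

**Step 2: bound the joint cost.** The arithmetic–geometric mean inequality gives $C\le(H/\Lambda)^d$. Since $C\le1$ and $d\ge2$, both $C\le H/\Lambda$ and $C\le(H/\Lambda)^2$ hold. Therefore

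$$e^{\theta\Lambda C}-1\le\theta\Lambda C\,e^{\theta\Lambda C}\le H^2e^{\theta H}/\Lambda,$$

and $\log\mathbb Ee^{\theta\Lambda C}\le K_\theta/\Lambda$. Lemma 1 yields

$$1-J_r\le\frac{r+K_\theta/\Lambda}{\theta\Lambda}.$$

Let $\varepsilon\to0$ and then $\theta\to1$. This proves the first upper bound in (5).

**Step 3: bound the cost under refinements.** Let $Q$ satisfy (2). Fix $y>1$ and let $E=\{Y_1>y\}$, an event determined by $Z_1$. Taking $\tau=1$ gives $\mathbb E_QY_1\le1$, so $Q(E)\le1/y$.

Now take $\tau=d$ on $E$ and $\tau=1$ elsewhere. Then $D(Q_\tau\|P_\tau)\le\delta_1+\delta/y$. The variable $C\mathbf 1_E$ is determined by the stopped sequence, so Lemma 1 and Step 2 give

$$\mathbb E_Q[C\mathbf 1_E]\le\frac{\delta_1+\delta/y+K_\theta/\Lambda}{\theta\Lambda}.$$

Outside $E$,

$$C\le C^{1/(d-1)}\le\Big(\frac{\varepsilon y}{\delta_2\cdots\delta_d}\Big)^{1/(d-1)}H.$$

Also $\mathbb E_QH\le2(\delta+\log\mathbb Ee^{H/2})$, which is uniformly bounded. The contribution outside $E$ is therefore $O(\varepsilon^{1/(d-1)})=o(1/\Lambda)$. Let $\varepsilon\to0$, then $y\to\infty$ and $\theta\to1$. This proves the second upper bound.

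**Step 4: matching instances.** Let $B_1,\dots,B_d$ be independent $\mathrm{Bernoulli}(e^{-b})$ variables. Set $Z_t=B_t$ for $t<d$ and $C=\prod_tB_t$. Then $1-V=\prod_ts_t$, where $s_t$ is the largest Bernoulli parameter within divergence $\delta_t$ of $e^{-b}$.

With $h$ the binary entropy, $s_tb-h(s_t)\le\delta_t$. As $b\to\infty$, this first gives $s_t\to0$ and then $s_t\le(\delta_t+o(1))/b$. Fix $\eta>0$ and choose $b=(1+\eta)\Lambda/d$. Then $1-V\le\varepsilon$ for all small $\varepsilon$.

Since $P(C=1)=e^{-db}$, inequality (7) gives

$$1-J_r\ge\frac r{db}=\frac r{(1+\eta)\Lambda}.$$

By data processing, every $Q$ with $D(Q\|P)\le\delta_1$ satisfies (2). Hence $W\le J_{\delta_1}$ on every instance. Letting $\eta\to0$ proves both lower bounds in (5).

**Step 5: the ratio bound.** Mix a worst joint shift with $P$, giving the shift weight $\delta_1/\delta$. The mixture has divergence at most $\delta_1$, so

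$$1-W\ge1-J_{\delta_1}\ge(\delta_1/\delta)(1-J_\delta).$$

On the instances of Step 4, Step 3 bounds $(1-W)/(1-J_\delta)$ by $(1+\eta)\delta_1/\delta+o(1)$. The constant is therefore optimal. ∎

### B.7 Proof of Theorem 5

**Primal forms.** At each context consider only actions with $\pi(a|x)>0$, and set

$$e_{x,a}=\big(D(Q_{x,a}\|P_{x,a})-\delta_c\big)_+.$$

We claim that $W_{\rm sum}$ is the infimum of the mean reward subject to

$$D(q\|p)+\sum_xq(x)\max_ae_{x,a}\le\delta_x.$$

For $W_{\max}$, the same holds with $\sum_ae_{x,a}$ in place of $\max_ae_{x,a}$.

In the variables $q(x)$ and $q(x)Q_{x,a}$, the objective is linear. Both constraints are convex, since the added terms are perspectives of convex functions. The training law is strictly feasible. Apply Lemma 3 with multiplier $\alpha$, and use

$$\alpha\max_ae_{x,a}=\max_{\beta\ge0,\ \sum_a\pi(a|x)\beta_a\le\alpha}\ \sum_a\pi(a|x)\beta_a\big(D(Q_{x,a}\|P_{x,a})-\delta_c\big).$$

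The identity for $\alpha\sum_ae_{x,a}$ has the constraints $\pi(a|x)\beta_a\le\alpha$ instead. In each context, Lemma 2 exchanges this maximum with the infimum over reward laws. Lemma 1 evaluates that infimum and then the infimum over $q$. The result is (1) with the stated constraints.

**Part 1.** Given an admissible shift of a refinement, put $Q_{x,a}=\sum_uq(u|x)Q_{x,u,a}$ wherever $q(x)>0$. Data processing and the chain rule give

$$\max_ae_{x,a}\le D\big(q(\cdot|x)\,\|\,p(\cdot|x)\big).$$

The marginal shift is thus feasible for $W_{\rm sum}$ and has the same mean reward. Hence $W\ge W_{\rm sum}$.

Conversely, take a feasible point for $W_{\max}$. Apply Lemma 4 with $\rho=\delta_c$ to each pair $(P_{x,a},Q_{x,a})$, obtaining a signal $U_a$. Make these signals independent given $x$ under both laws. Let the reward of action $a$ depend on $U=(U_a)_a$ only through $U_a$. The conditional divergence of $U$ is $\sum_ae_{x,a}$, so the shift is admissible. Hence $W\le W_{\max}$.

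**Part 2.** Take a feasible point for $W_{\rm sum}$, and write $e_x=\max_ae_{x,a}$. Choose a law that minimizes the mean of $\xi_x$ within radius $\delta_c+e_x$. Its affine images minimize the mean rewards of all actions within that radius.

Apply Lemma 4 once to $\xi_x$, with $\rho=\delta_c$, and use the same signal for every action. Its conditional divergence is at most $e_x$. The resulting shift is admissible, and its mean reward is no larger than that of the starting point. So $W\le W_{\rm sum}$.

**Part 3.** Theorem 4 gives the lower bound. For the upper bound, let $c(x)$ be the $\pi$-average of the worst-case costs at radius $\delta_c$, and put $Y=c(X)/\varepsilon$. Every admissible context law gives $Y$ mean at most 1. So (12) holds for $Y$ with radius $\delta_x$.

Take a feasible point for $W_{\rm sum}$, with conditional mean cost $\bar c(x)$. Mixing each $Q_{x,a}$ with $P_{x,a}$, with weight $\delta_c/(\delta_c+e_x)$ on $Q_{x,a}$, shows that

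$$\bar c(x)\le\min\{1,\ c(x)(1+e_x/\delta_c)\}.$$

For $\lambda>0$, maximizing the resulting piecewise linear bound over $e_x\ge0$ gives

$$\lambda\bar c(x)-e_x\le\psi(x):=\max\{\lambda c(x),\ \lambda+\delta_c-\delta_c/c(x)\}.$$

The second entry is $-\infty$ if $c(x)=0$. Lemma 1 and feasibility now give

$$\lambda\,\mathbb E_q\bar c\le\delta_x+\log\mathbb E_pe^\psi.$$

Let $\Lambda=2\sqrt{\delta_x\delta_c/\varepsilon}$, fix $\theta\in(0,1)$, and take $\lambda=\theta^2\Lambda$. Since $\delta_c/(\varepsilon Y)+\theta^2\delta_xY\ge\theta\Lambda$,

$$\mathbb E_pe^\psi\le\mathbb E_pe^{\lambda\varepsilon Y}+e^{\delta_c-(\theta-\theta^2)\Lambda}\,\mathbb E_pe^{\theta^2\delta_xY}.$$

As $\lambda\varepsilon\to0$, (12) shows that the right side is $1+o(1)$ uniformly over instances. Thus

$$1-W\le1-W_{\rm sum}\le\frac{\delta_x+o(1)}{\theta^2\Lambda}.$$

Let $\theta\to1$.

**Part 4.** Put $L=e^{1+\delta_x/\zeta}$. Let the grid $(\ell_j)$ consist of $0,\zeta,\zeta e^\zeta,\zeta e^{2\zeta},\dots$, ending at the first point above $2L$. It has $O((1+\delta_x)/\zeta^2)$ points. Over nonnegative variables $w_{xj}$, $\mu_{xja}(r)$ and $\nu_{xja}(r)$, solve

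$$\begin{aligned}
\min\quad&\sum_{x,j,a,r}\ell_j\,\pi(a|x)\,\nu_{xja}(r)\,r\\
\text{s.t.}\quad&\sum_r\mu_{xja}(r)=\sum_r\nu_{xja}(r)=w_{xj},\qquad\sum_j\mu_{xja}(r)=p(x)P_{x,a}(r),\\
&\sum_r\nu_{xja}(r)\log\frac{\nu_{xja}(r)}{\mu_{xja}(r)}\le\delta_cw_{xj},\\
&\sum_{x,j}w_{xj}\ell_j=1,\qquad\sum_{x,j}w_{xj}\ell_j\log\ell_j\le\delta_x.
\end{aligned}\tag{13}$$

This program is convex. Each feasible point defines a refinement with $p(x,j)=w_{xj}$ and reward laws $\mu_{xja}/w_{xj}$. It also defines an admissible shift with $q(x,j)=\ell_jw_{xj}$ and reward laws $\nu_{xja}/w_{xj}$. The value is therefore at least $W$.

Conversely, take any refinement and admissible shift. Keep its reward laws, and modify its context law in three steps. In each step, $\ell=q(x,u)/p(x,u)$ denotes the current likelihood ratio.

1. Replace $q$ by $(1-\eta)q+\eta p$. The divergence becomes at most $(1-\eta)\delta_x$, and the mean reward changes by at most $\eta$.
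2. Condition $q$ on $\{\ell\le L\}$. The nonnegative function $\ell\log\ell-\ell+1$ exceeds $\ell\delta_x/\zeta$ above $L$, so the discarded mass is at most $\zeta$. The new ratio is at most $2L$. The divergence increases by at most $2\zeta\delta_x+2\zeta$, and the mean reward changes by at most $\zeta$.
3. Round $\ell$ randomly to an adjacent grid point $\ell'$, preserving its mean, and append the outcome to $U$. The mean reward is unchanged. Given $\ell$, the increase $\mathbb E[\ell'\log(\ell'/\ell)]$ is at most $\zeta\ell$ if $\ell\ge\zeta$. Otherwise it equals $\ell\log(\zeta/\ell)\le\zeta$. The divergence therefore increases by at most $2\zeta$.

The final divergence is at most $(1-\eta)\delta_x+2\zeta\delta_x+4\zeta\le\delta_x$. Within each context, merge the feature values that have the same $\ell'$. Their relative weights agree under both laws, so joint convexity preserves the reward constraints. This gives a feasible point of (13) whose objective is within $2\eta$ of the original mean reward. Taking the infimum over refinements and shifts completes the proof. ∎

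## References

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 2012.

J. Duchi, T. Hashimoto, and H. Namkoong. Distributionally robust losses for latent covariate mixtures. arXiv:2007.13982, 2020.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.

M. Harris and B. Holmström. A theory of wage dynamics. *Review of Economic Studies*, 1982.

J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477, 2023.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.

W. Hu, G. Niu, I. Sato, and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.

Z. Hu and L. J. Hong. Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*, 2013.

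D. A. Iancu, M. Petrik, and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 2015.

Y. Jin, Z. Ren, and Z. Zhou. Sensitivity analysis under the $f$-sensitivity models: A distributional robustness perspective. arXiv:2203.04373, 2022.

N. Kallus, X. Mao, K. Wang, and Z. Zhou. Doubly robust distributionally robust off-policy evaluation and learning. *ICML*, 2022.

E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 2016.

D. G. Luenberger. *Optimization by Vector Space Methods*. Wiley, 1969.

K. Luong, T. Nguyen, H. Ta, T. Q. Dam, and H. T. Tran. Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv:2611.38654, 2026.

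T. Mu, Y. Chandak, T. Hashimoto, and E. Brunskill. Factored DRO: Factored distributionally robust policies for contextual bandits. *NeurIPS*, 2022.

N. Si, F. Zhang, Z. Zhou, and J. Blanchet. Distributional robust batch contextual bandits. arXiv:2006.05630, 2020.

J. Wang, Z. Ren, R. Zhan, and Z. Zhou. Distributionally robust policy learning under concept drifts. *ICML*, 2025.
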